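# Dynamic Supply Rates Can Need Stable Filters of Exponential Order for Interconnected Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awan and Zamani bound the error between a stochastic network and its abstraction by adding local dissipation inequalities whose quadratic supply rates are generated by linear filters. We study how large these filters must be, for mean-square error and stable filters. For every $m\ge6$ we construct a mean-square stable network that satisfies their compositionality conditions, but only if some filter has order at least $2^{m-5}$. It consists of $O(m)$ linear subsystems of dimension at most three, with state-dependent noise and $O(m)$-bit coefficients. The lower bound allows nonlinear Lipschitz abstractions and non-quadratic storage functions. For depth-two feedforward networks of identical first-order lags driven by additive noise sources, the worst-case relative loss in the certified error from limiting the order to $l$ is $\Theta(l^{-2})$. Finally, deciding whether the conditions can be met with stable filters of any order is #P-hard under Turing reductions.

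## 1. Introduction

Compositional methods replace one large analysis problem by several small ones and a condition on the interconnection. In the framework of Awan and Zamani [1], each subsystem and its abstraction satisfy a joint dissipation inequality. The supply rate may depend on the state of an auxiliary linear filter, and their second example illustrates that such filters can succeed where static supply rates fail.

The natural way to improve their results on a given network is therefore to enlarge the filters and optimize over them. One might hope that filters comparable in size to the subsystem, or at worst to the whole network, exhaust the method. We show that this fails for linear stochastic networks.

Throughout, errors are measured in mean square and filters are stable. A *certificate* is a collection of abstractions, filters, supply rates and storage functions satisfying the compositionality conditions. We prove three results.

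- **Exponential order (Theorem 6.1).** Some networks of total dimension $O(m)$, with $O(m)$-bit coefficients and state-dependent noise, have certificates, but every certificate contains a filter of order at least $2^{m-5}$. With additive noise and scalar subsystems, the same holds for certificates of a prescribed error bound.
- **The sharp rate (Theorem 4.4 and Corollary 6.2).** For depth-two cascades of identical lags, order $\Theta(\varepsilon^{-1/2})$ is sufficient, and in the worst case necessary, to come within a factor $1+\varepsilon$ of the best certifiable bound. Networks with $O(\log(1/\varepsilon))$ subsystems already require this order.
- **Hardness (Theorem 6.3).** Deciding whether any certificate exists is #P-hard under Turing reductions, even for linear networks known to be mean-square stable.

The monolithic analysis of all these networks takes polynomial time. In the exponential examples, the true error or variance loop gain is at least ten percent below the value to be certified. The margin available to the compositional method, in contrast, is exponentially small. Theorem 4.4 shows that this is unavoidable in our classes of examples.

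### 1.1 Related work

Dissipativity-based abstractions with static supply rates are due to Zamani and Arcak [2]. For deterministic linear networks, Meissen, Lessard, Arcak and Packard [3] show, under an assumption on the interconnection, that static supply rates are equivalent to separable quadratic storage functions; see also [4]. They also give an example in which a low-order filter beats every static supply rate. That example and the one in [1] are the closest predecessors of ours. General stability theorems with dynamic supply rates appear in [5–8], and limits caused by restricted information about subsystems are studied in [9]. We know of no earlier superpolynomial lower bound on the order of a compositional certificate.

Exact optimizers of controller synthesis problems can have unbounded order [10] or fail to be rational [11]. Our bound concerns all feasible certificates of an analysis problem. In robustness analysis the exact question is NP-hard [12] and multipliers serve as the tractable relaxation. Here the roles are reversed.

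Several of our tools are borrowed. The frequency-dependent bound in Section 4 has the form of Paganini's robust $H_2$ condition [13]. Exponentially many breakpoints in parametric linear programs go back to Murty [14], and repeated folding is used by Ben-Tal and Nemirovski [15]. Counting crossings of a sawtooth follows Telgarsky [16], and encoding counting problems in integrals follows Friedman [17]. The new ingredient is a way to make the best supply rates of a simple network solve such parametric programs.

## 2. Stochastic Hybrid Systems

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\mathbf j=\sqrt{-1}$. Real quadratic forms act on complex vectors through their Hermitian extensions. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

A frequency $\omega$ is parametrized by $\lambda=1/(1+\omega^2)$. For $f$ on $[0,1]$, put
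$$\langle f\rangle=\frac2\pi\int_{\mathbb R}\frac{f(\lambda)\,d\omega}{1+\omega^2},\qquad \nu(d\lambda)=\frac2\pi\sqrt{\frac{\lambda}{1-\lambda}}\,d\lambda .$$
Then $\langle1\rangle=2$, $\langle\lambda\rangle=1$ and $\langle\lambda f\rangle=\int f\,d\nu$. The measure $\nu$ is a probability measure on $[0,1]$ with mean $3/4$.

### 2.2 Subsystems and networks

A subsystem $\Sigma_i$ is a jump-diffusion
$$dx_i=f_i(x_i,u_i,w_i)\,dt+\sigma_i(x_i)\,dB_i+\tilde\sigma_i(x_i)\,d\mathsf P_i,\qquad \zeta_i=h_{1i}(x_i),\quad y_i=h_{2i}(x_i).$$
Here $B_i$ is a Brownian motion, $\mathsf P_i$ is a Poisson process, and all maps are globally Lipschitz. The signals $u_i,\zeta_i$ are external and $w_i,y_i$ are internal. A network $\Sigma$ is obtained by imposing $w=My$.

An abstraction $\hat\Sigma$ is another such network, with the same external output spaces. Its noise is independent of the noise of $\Sigma$, as in [1].

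Our concrete subsystems are linear, have independent Brownian motions, and have no jumps or external inputs. Thus there is no interface function to choose. None of these restrictions is placed on the abstractions.

## 3. Stochastic Storage Functions and Certificates

Let $\mathcal L$ denote the generator of the joint process formed by a subsystem, its abstraction and its filter.

**Definition 3.1.** A *certificate* for $\Sigma$ consists of:

- an abstraction with coupling matrix $\hat M$, and block-diagonal matrices $W,\hat W,H$ satisfying $WMH=\hat W\hat M$;
- filters $\dot\theta_i=A_i\theta_i+L_iv_i$ with $A_i$ Hurwitz, where $v_i=[W_iw_i-\hat W_i\hat w_i;\ y_i-H_i\hat y_i]$;
- quadratic forms $s_i(\theta_i,v_i)$, constants $c_i$, and a matrix $Q\succeq0$;
- nonnegative $C^2$ functions $V_i(x_i,\hat x_i,\theta_i)$ of polynomial growth.

For $\hat u_i=0$ and all states and internal inputs, we require
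$$\mathcal LV_i\le-|\zeta_i-\hat\zeta_i|^2+s_i+c_i. \tag{1}$$
For all $\theta$ and $y$, with $v_i=[W_i(My)_i;\,y_i]$, we require
$$2\theta^TQ\dot\theta+\sum_is_i\le0. \tag{2}$$
The *order* of the certificate is $\max_i\dim\theta_i$, and its *precision* is $c=\sum_ic_i$.

A certificate is *standard* if the abstract outputs vanish, $W=I$, $\hat W=0$, $H=0$, each $V_i$ is quadratic, $c_i\ge0$, the $y_i$-block of $s_i$ is negative semidefinite, and
$$\kappa_iV_i\ge|\zeta_i|^2,\qquad \mathcal LV_i\le-\kappa_iV_i+s_i+c_i$$
for some $\kappa_i>0$.

Condition (2) is the matrix inequality of [1, Theorem 4.2]. Adding (1) and (2) gives, for $\hat u=0$,
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E|\zeta-\hat\zeta|^2\le c. \tag{3}$$

**Remark 3.2.** Standard certificates satisfy all hypotheses of [1, Definition 3.2 and Theorem 4.2]. Conversely, suppose those hypotheses hold in the second moment, with stable filters and abstractions as in Section 2.2. Denote their comparison functions, weights and constants by $\alpha_i,\eta_i,\mu_i,\mathsf c_i$. Put $g_i=\mu_i\,\eta_i\circ\alpha_i$ and
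$$g(e)=\min\Big\{\sum_ig_i(e_i):e_i\ge0,\ \sum_ie_i=e\Big\}.$$
This function is convex and strictly increasing. Take $c>0$ with $g(c)\ge\sum_i\mu_i\mathsf c_i$, and a subgradient $a>0$ of $g$ at $c$. Then
$$\sum_i\inf_{e\ge0}\big(g_i(e)-ae\big)=g(c)-ac.$$
Scaling the local data by $\mu_i/a$ and $Q$ by $1/a$ therefore gives a certificate of precision at most $c$.

The network-level functions $\alpha,\eta$ of [1] satisfy $\eta\circ\alpha\le g$. Hence our lower bounds also apply to their error level $\alpha^{-1}(\eta^{-1}(\sum_i\mu_i\mathsf c_i))$. When we say that a precision is achieved, we mean the bound (3).

The next lemma eliminates the abstraction and the storage functions. A *test* for $\Sigma_i$ is a stationary, zero-mean solution $(x_i,w_i)$ of that subsystem alone, with continuous paths, all moments finite, and $w_i$ independent of $B_i$. Let $\bar s_i$ be the mean of $s_i$ when the filter is stationary with input $[W_iw_i;y_i]$. Define also
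$$\Pi_i^\omega[w,y]=s_i\big((\mathbf j\omega I-A_i)^{-1}L_iv,\ v\big),\qquad v=[W_iw;\,y].$$

**Lemma 3.3.** *Consider a certificate of precision $c$. For any choice of one test per subsystem, whether or not the tests satisfy $w=My$,*
$$\sum_i\big(\mathbb E|\zeta_i|^2-\bar s_i\big)\le c. \tag{4}$$
*Moreover, for every real $\omega$ and complex vector $y$,*
$$\sum_i\Pi_i^\omega[(My)_i,y_i]\le0. \tag{5}$$

*Proof.* Run the abstract network from the zero state with $\hat u=0$, independently of the tests. Let $\hat\theta_i$ be the response of filter $i$, from the zero state, to $\hat v_i=[\hat W_i\hat w_i;H_i\hat y_i]$. Since $WMH=\hat W\hat M$, condition (2) applies with $y=H\hat y$. As $Q\succeq0$, it gives
$$\sum_i\int_0^ts_i(\hat\theta_i,\hat v_i)\le0.$$

Let $(\theta_i,v_i)$ be the stationary filter state and input of test $i$. Apply (1) to that test and the abstract trajectory, with filter state $\theta_i-\hat\theta_i$. All cross terms between test signals and abstract signals have mean zero. Dynkin's formula, with localization and $V_i\ge0$, gives
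$$0\le\mathbb EV_i|_{t=0}+t\big(c_i+\bar s_i-\mathbb E|\zeta_i|^2\big)+\mathbb E\int_0^ts_i(\hat\theta_i,\hat v_i).$$
Sum over $i$, divide by $t$, and let $t\to\infty$ to obtain (4).

For (5), evaluate (2) at the complex filter state satisfying $\dot\theta=\mathbf j\omega\theta$. The term containing $Q$ vanishes. ∎

## 4. Interconnected Systems: Cascades and Loops

**Definition 4.1.** A *cascade of depth $d$* consists of $n$ scalar *sources* and some scalar *lags*,
$$dx_i=-x_i\,dt+2\,dB_i\quad(i\in S),\qquad dx_i=(-x_i+w_i)\,dt\quad(i\notin S),$$
with $y_i=x_i$. The graph of $M$ is acyclic, has no path with more than $d$ edges, and has no edge into a source. Certain lags, numbered $1,\dots,q$, are *sinks*: they have no outgoing edges, and $\zeta_i=x_i$. All other external outputs are zero.

Put $o_i=1$ for sinks and $o_i=0$ otherwise. Let $T(s)$ be the transfer matrix from the source states to the sink states, and assume $T\ne0$. It is a polynomial of degree at most $d$ in $1/(1+s)$.

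A *multiplier* is a continuous real diagonal $n\times n$ matrix function $D$ on $[0,1]$ such that
$$D(\lambda)\succeq T(\mathbf j\omega)^*T(\mathbf j\omega)\qquad\text{for all }\omega.$$
Let $\gamma_\infty$ be the infimum of $\langle\operatorname{tr}D\rangle$ over all multipliers. Let $\gamma_l$ be the infimum over those with rational entries of degree at most $l$. By the Weierstrass theorem, $\gamma_l\downarrow\gamma_\infty$. The stationary value of $\mathbb E|\zeta|^2$ is $\gamma_{\rm true}=\langle\operatorname{tr}T^*T\rangle$. Since $(\operatorname{tr}T^*T)I$ is a multiplier,
$$0<\gamma_{\rm true}\le\gamma_\infty\le n\gamma_{\rm true}. \tag{6}$$

We next feed the output power of a cascade back into its noise intensity.

**Definition 4.2.** A *converter* is a subsystem of the form
$$\dot r_i=-r_i+w_i,\qquad dx_i=-x_i\,dt+2r_i^TdB_i,\qquad y_i=x_i\in\mathbb R.$$
For $\rho>0$, the *loop* $\Sigma^\rho$ is obtained from a cascade $\Sigma$ as follows.

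- Sink $j$ becomes a converter with $r_j\in\mathbb R^2$ and $\zeta_j=r_{j1}$. Its first input is its input in $\Sigma$. Its second input is $y_{j-1}$, where $y_0=0$.
- Each source becomes a converter with $r_i\in\mathbb R$, $w_i=\rho y_q$ and $\zeta_i=0$.

All subsystems of $\Sigma^\rho$ have dimension at most three. By the Itô isometry, the functions $\mathbb E|r_i(t)|^2$ satisfy renewal equations with nonnegative, exponentially decaying kernels and forcing terms. The kernels from the sources to the sinks have total mass $\gamma_{\rm true}$. Each link between sinks has mass $\langle\lambda\rangle=1$, and each return link has mass $\rho^2$. Hence $\Sigma^\rho$ is exponentially mean-square stable if its *variance loop gain* $\rho^2\gamma_{\rm true}$ is less than one.

**Theorem 4.3.** *Let $\Sigma$ be a cascade.*

*(a) Every certificate for $\Sigma$ of order at most $l$ has precision at least $\gamma_l$. If $l\ge1$ and $c>\gamma_l$, there is a standard certificate of order at most $l$ and precision $c$.*

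*(b) Let $\rho^2\gamma_{\rm true}<1$. If $\Sigma^\rho$ has a certificate of order at most $l$, of any precision, then $\rho^2\gamma_l<1$. If $\rho^2\gamma_\infty<1$, then $\Sigma^\rho$ has a standard certificate of precision zero.*

*Proof.* **Necessity in (a).** Put $D_i(\lambda)=-\Pi_i^\omega[0,1]$. As a function of $\omega$, this is real, even, proper and rational, with denominator $|\det(\mathbf j\omega I-A_i)|^2$. It is therefore rational in $\lambda$, of degree at most $l$, with no pole in $[0,1]$.

Test a lag with $x_i=\sqrt2\operatorname{Re}(ae^{\mathbf j(\omega t+\varphi)})$ and $w_i=\dot x_i+x_i$, where $\varphi$ is uniform on $[0,2\pi]$. Keep the other tests fixed and scale $a$ in (4). This gives
$$\Pi_i^\omega[(1+\mathbf j\omega)a,\,a]\ge o_i|a|^2. \tag{7}$$

In (5), choose the source outputs $y_S$ freely, and determine the remaining outputs from $(1+\mathbf j\omega)y_i=(My)_i$. By (7), $D=\operatorname{diag}(D_i)_{i\in S}$ is a multiplier.

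Finally, use the zero test for every lag and the stationary solution with $w_i=0$ for every source. The latter has spectral density $4\lambda$, so $-\bar s_i=\langle D_i\rangle$. Thus (4) gives $c\ge\langle\operatorname{tr}D\rangle\ge\gamma_l$.

**Necessity in (b).** Define $D_i$ as before, and put $g_i=\langle D_i\rangle$ and $g=\sum_{i\in S}g_i$. Inequality (7) still holds for the remaining lags. Test a converter with
$$r_i=\sqrt2\operatorname{Re}(ae^{\mathbf j(\omega t+\varphi)}),\qquad w_i=\dot r_i+r_i,\qquad x_i(t)=2\int_{-\infty}^te^{-(t-t')}r_i(t')^TdB_i(t').$$
Then $x_i$ has spectral density $4|a|^2\lambda$ and is uncorrelated with the whole process $w_i$. Scaling $a$ in (4) gives
$$\Pi_i^\omega[(1+\mathbf j\omega)a,\,0]\ge g_i|a|^2+o_i|a_1|^2. \tag{8}$$

Apply (5) and (8) with $y$ equal to the unit vector at sink $j$. We obtain $D_j\ge g_{j+1}\lambda$ for $j<q$, and $D_q\ge\rho^2g\lambda$. Consequently
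$$g_1\ge\dots\ge g_q\ge\rho^2g.$$

Now take $y_S$ arbitrary, the lag outputs as in (a), and $y_1=\dots=y_q=0$. Inequalities (5), (7) and (8) give
$$D\succeq T^*\operatorname{diag}(1+g_1,\dots,1+g_q)\,T\succeq(1+\rho^2g)\,T^*T.$$
Taking traces and averaging yields $g\ge(1+\rho^2g)\gamma_{\rm true}$. Since $\rho^2\gamma_{\rm true}<1$, this forces $g>0$. Thus $D/(1+\rho^2g)$ is a multiplier, and $\gamma_l\le g/(1+\rho^2g)<\rho^{-2}$.

**Sufficiency in (a).** Choose $D$ of degree at most $l$ with $D\succeq T^*T+\delta I$ for some $\delta>0$, and numbers $\bar c_i>\langle D_i\rangle$ with sum $c$. Factor $D_i=|\psi_i(\mathbf j\omega)|^2$, where $\psi_i$ is real rational of degree at most $l$, and both $\psi_i$ and $\psi_i^{-1}$ are proper and stable.

The filter at source $i$ is a minimal realization of $z_i=\psi_iy_i$. Let $\chi$ consist of $x_i$ followed by the state of this filter. Write its drift as $F\chi$, and write $z_i=C\chi$. For small $\kappa_0\in(0,1]$, let $Y\succeq0$ solve
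$$F^TY+YF+\kappa_0Y+C^TC=0.$$
As $\kappa_0\to0$, the number $4Y_{11}$ tends to the stationary variance $\langle D_i\rangle$ of $z_i$. Fix $\kappa_0$ so that $4Y_{11}<\bar c_i$. Then $U_i=\chi^TY\chi$ satisfies
$$\mathcal LU_i=-\kappa_0U_i-z_i^2+4Y_{11}. \tag{9}$$
Take $V_i=U_i$, $s_i=-z_i^2$ and $c_i=\bar c_i$.

At a lag, put $e_i=y_i-\theta_i$ and use
$$\dot\theta_i=-\theta_i+w_i+\kappa e_i,\qquad V_i=\frac{o_i}\kappa x_i^2+Ke_i^2,\qquad s_i=o_i\Big(y_i^2+\frac2\kappa y_i(w_i-y_i)\Big)-Ke_i^2.$$
Along the subsystem, $\dot e_i=-(1+\kappa)e_i$. Hence the local conditions for a standard certificate hold with $\kappa_i=\kappa$ and $c_i=0$, for all $\kappa>0$ and $K\ge1$.

It remains to prove (2). Use $(\theta,z,e)$ as coordinates in place of $(\theta,y)$. On the subspace $e=0$ we have $\dot\theta=\mathcal A\theta+\mathcal Bz$. This system consists of the filters $\psi_i^{-1}$ followed by the lags, so it is stable and independent of $\kappa$. Its transfer matrix from $z$ to $\mathcal C\theta=(\theta_1,\dots,\theta_q)$ is $T\operatorname{diag}(\psi_i^{-1})$, whose $H_\infty$ norm is less than one.

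For a stable system of norm less than one, the strict bounded real lemma [18] provides $Q\succ0$ such that
$$2\theta^TQ(\mathcal A\theta+\mathcal Bz)+|\mathcal C\theta|^2-|z|^2 \tag{10}$$
is negative definite. On $e=0$, the left side of (2) differs from (10) by $O(1/\kappa)$. Choose $\kappa$ large enough to preserve definiteness there. Then choose $K$ so large that the term $-K|e|^2$ makes the whole form negative definite.

**Sufficiency in (b).** Choose rational $D$ and numbers $\bar c_i$ for the sources as above, with $\sum_{i\in S}\bar c_i<\rho^{-2}$. Choose
$$1=a_1>\dots>a_q>a_{q+1}=\rho^2\sum_{i\in S}\bar c_i.$$
For sink $j$, take $\bar c_j=a_j$ and $D_j=a_{j+1}\lambda+\delta'$. For small $\delta'>0$ we have $\langle D_j\rangle<\bar c_j$.

Give each converter the filter $\psi_i$ together with $\dot{\tilde r}_i=-\tilde r_i+w_i$. The last term of (9) becomes $4Y_{11}|r_i|^2$. Choose $K'>0$ such that this is at most $\bar c_i|\tilde r_i|^2+K'|r_i-\tilde r_i|^2$. For $\epsilon>0$, put
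$$V_i=U_i+K'|r_i-\tilde r_i|^2+\epsilon|r_i|^2,\qquad s_i=-z_i^2+\bar c_i|\tilde r_i|^2+\epsilon|w_i|^2.$$
Then $\mathcal LV_i\le-\kappa_0V_i+s_i$. Treat the remaining lags as in (a), with $\kappa=1$.

On $e=0$, the system from $z$ to $\theta$ is again stable. In its response at frequency $\omega$,
$$\sum_i\bar c_i|\tilde r_i|^2\le|Ty_S|^2+\lambda\sum_{j=1}^qa_{j+1}|y_j|^2\le\sum_i\big(D_i-\min\{\delta,\delta'\}\big)|y_i|^2,$$
where $i$ ranges over the converters. Since $|z|^2=\sum_iD_i|y_i|^2$, we obtain (10) with $\mathcal C\theta=(\sqrt{\bar c_i}\,\tilde r_i)_i$. Taking $\epsilon$ small and then $K$ large proves (2). Finally, multiply $Q$ and all $V_i,s_i$ by $1/(\kappa_0\epsilon)$. ∎

The next theorem bounds the loss from limiting the order. The bound does not depend on the number of subsystems or on the coupling strengths.

**Theorem 4.4.** *For every cascade of depth $d$ and every integer $p\ge2$,*
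$$\gamma_{dp-1}\le\frac{\gamma_\infty}{\cos(\pi/(p+1))}.$$

*Proof.* Put $\omega=\tan(\varphi/2)$. Then $\lambda=(1+\cos\varphi)/2$ and $\langle f\rangle=\pi^{-1}\int_{-\pi}^\pi f\,d\varphi$. The matrix $R=T^*T\succeq0$ is a trigonometric polynomial of degree at most $d$.

We use the classical Fejér and Fejér–Korovkin kernels
$$F(\varphi)=\sum_{|k|<d}\Big(1-\frac{|k|}d\Big)e^{\mathbf jk\varphi},\qquad G(\varphi)=\frac2{p+1}\Big|\sum_{k=1}^p\sin\frac{k\pi}{p+1}\,e^{\mathbf jk\varphi}\Big|^2.$$
Both are even and nonnegative, with mean one. The first Fourier coefficient of $G$ is $\beta=\cos(\pi/(p+1))$.

The kernel $K(\varphi)=F(\varphi)G(d\varphi)$ has degree $dp-1$. For $|k|\le d$, its $k$th Fourier coefficient is $\beta+(1-\beta)(1-|k|/d)$. So $K$ has mean one, and normalized convolution gives
$$K*R=\beta R+(1-\beta)\,F*R\succeq\beta R.$$
If $D$ is a multiplier, then $\beta^{-1}K*D$ is therefore a multiplier. Its entries are polynomials in $\lambda$ of degree at most $dp-1$, and its cost is $\langle\operatorname{tr}D\rangle/\beta$. ∎

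## 5. A Class of Cascades

We now construct cascades whose multipliers must solve a prescribed convex program at each frequency.

Take weights $\mu_1,\dots,\mu_m>0$ and $2p$ affine forms with nonnegative coefficients,
$$A_\iota(\lambda,\xi)=\alpha_\iota+\alpha'_\iota\lambda+\sum_{k=1}^ma_{\iota k}\xi_k,\qquad \iota=(j,\pm),\quad 1\le j\le p.$$
Suppose each $\xi_k$ occurs in at least one and at most $r$ forms, where $r$ is a power of two. For $\xi\in(1,\infty)^m$, define
$$J_\lambda(\xi)=\sum_{k=1}^m\mu_k\frac{\xi_k}{\xi_k-1}+\sum_{j=1}^p\max\{A_{(j,+)},A_{(j,-)}\}.$$

**Lemma 5.1.** *There is an explicit cascade of depth two, with $O(p+rm)$ subsystems, having the following properties.*

*(i) For every continuous $\xi:[0,1]\to(1,\infty)^m$, we have $\gamma_\infty\le\int J_\lambda(\xi(\lambda))\,d\nu$.*

*(ii) For every multiplier $D$ of degree at most $l$, there is a continuous $\xi:(0,1]\to(1,\infty)^m$, with rational entries of degree at most $rl+1$, such that $\langle\operatorname{tr}D\rangle\ge\int J_\lambda(\xi(\lambda))\,d\nu$.*

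*(iii) $\gamma_{\rm true}=\sum_k\mu_k+\frac12\sum_\iota\int A_\iota(\lambda,(1,\dots,1))\,d\nu$.*

*Proof.* Group the source states into $p$ pairs $(y_j',y_j'')$ and $m$ vectors $e_k\in\mathbb R^r$. Put $u_{(j,\pm)}=(y_j'\pm y_j'')/2$. Let $v_k\in\mathbb R^r$ list the numbers $\sqrt{a_{\iota k}}\,u_\iota$ for which $a_{\iota k}>0$, padded with zeros. Let $U$ be the orthogonal $r\times r$ Sylvester–Hadamard matrix, whose entries are $\pm r^{-1/2}$.

Feed each component of $\sqrt{\mu_k/r}\,e_k+Uv_k$, and each $\sqrt{\alpha_\iota}\,u_\iota$, to its own sink. Feed each $\sqrt{\alpha'_\iota}\,u_\iota$ to its own sink through one intermediate lag. Then $T^*T=\lambda\mathcal H(\lambda)$, where the real symmetric matrix $\mathcal H$ is given by
$$y^T\mathcal H(\lambda)y=\sum_k\big|\sqrt{\mu_k/r}\,e_k+Uv_k\big|^2+\sum_\iota(\alpha_\iota+\alpha'_\iota\lambda)u_\iota^2. \tag{11}$$
Taking the trace proves (iii).

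For $\xi>1$ we have $|a+b|^2\le\frac\xi{\xi-1}|a|^2+\xi|b|^2$. Thus (11) is at most
$$\sum_k\frac{\mu_k\xi_k}{r(\xi_k-1)}|e_k|^2+\sum_j\max\{A_{(j,+)},A_{(j,-)}\}\frac{y_j'^2+y_j''^2}2.$$
This diagonal form has trace $J_\lambda(\xi)$. Multiplying it by $\lambda$ gives a multiplier and proves (i).

For (ii), put $\Delta=D/\lambda\succeq\mathcal H$. Let $E_k$ be the sum of its $r$ entries belonging to $e_k$, and let $Z_j$ be the sum of its two entries belonging to pair $j$.

Fix $\iota=(j,\pm)$. Set $y_j'=1$, $y_j''=\pm1$, and all other pairs to zero. Then $u_\iota=1$ and all other $u$'s vanish, so every entry of $Uv_k$ has square $a_{\iota k}/r$. Choose $e_k=t_k\sqrt{r/\mu_k}\,Uv_k$ with arbitrary real $t_k$. The inequality $\Delta\succeq\mathcal H$ gives
$$Z_j\ge\alpha_\iota+\alpha'_\iota\lambda+\sum_ka_{\iota k}\Big((1+t_k)^2-\frac{E_k}{\mu_k}t_k^2\Big).$$

The right side must be bounded above. Each $k$ occurs in some form, so $E_k>\mu_k$. The maximum of the $k$th bracket over $t_k$ is
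$$\xi_k=\frac{E_k}{E_k-\mu_k}>1.$$
Consequently $Z_j\ge A_{(j,\pm)}(\lambda,\xi)$ for both signs, and $E_k=\mu_k\xi_k/(\xi_k-1)$. Hence $\operatorname{tr}\Delta\ge J_\lambda(\xi)$. Finally, $E_k$ has degree at most $rl+1$, and $\xi_k$ is a Möbius transform of it. ∎

**Remark 5.2.** Suppose the matrices $T^*T$ of two cascades with $n$ sources differ by at most $\epsilon$ in norm at every frequency. Adding $\epsilon I$ to a multiplier of one gives a multiplier of the other without increasing its degree. Thus each of $\gamma_l$, $\gamma_\infty$ and $\gamma_{\rm true}$ changes by at most $2n\epsilon$. We use this to round the square roots in Lemma 5.1.

## 6. Examples

### 6.1 Example 1: exponential order

**Theorem 6.1.** *For every $m\ge6$ there are a depth-two cascade $\Sigma$ with $O(m)$ subsystems and a number $\rho\in(0,1)$ with the following properties. The entries of $M$ and the number $\rho$ are dyadic rationals of $O(m)$ bits, bounded by an absolute constant. For all $l<2^{m-5}$,*
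$$\gamma_\infty<\rho^{-2}<\gamma_l,\qquad \gamma_l-\gamma_\infty\ge2^{-2m-10},\qquad \gamma_\infty\le67,\qquad \rho^2\gamma_{\rm true}\le0.9. \tag{12}$$
*Consequently:*

*(a) The cascade $\Sigma$ has a standard certificate of precision $\rho^{-2}$. Every certificate of precision at most $\rho^{-2}$ has order at least $2^{m-5}$.*

*(b) The loop $\Sigma^\rho$ is mean-square stable and has a standard certificate of precision zero. Every certificate for it, whatever its precision, has order at least $2^{m-5}$.*

*Proof.* **The program.** Put
$$P_k=2^{3-k},\qquad h_k=2^{-k-2},\qquad \beta_k=1+2^{-k-1},\qquad \mu_k=5\cdot2^{-k}\beta_k^2,$$
and write $\xi_0=2+\lambda/8$. Apply Lemma 5.1, with $r=4$, to
$$J_\lambda(\xi)=\sum_{k=1}^m\Big[\frac{\mu_k\xi_k}{\xi_k-1}+P_k\max\{\xi_k,\xi_{k-1}\}+P_k\max\{\xi_k+\xi_{k-1},\,4+h_k\}\Big]+P_{m+1}\max\{\xi_m,\xi_m\}.$$
Set $\tau_k=\xi_k-2$. Up to a term depending only on $\lambda$, the objective equals
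$$\sum_{k=1}^m\Big[\frac{\mu_k}{1+\tau_k}+P_{k+1}\tau_k+P_k(\tau_k-\tau_{k-1})_++P_k(\tau_k+\tau_{k-1}-h_k)_+\Big]. \tag{13}$$

**Its minimizer is a sawtooth.** Let $\phi_k(a)=\min\{a,h_k-a\}$. Define $\tau_0^*=\lambda/8$ and $\tau_k^*=\phi_k(\tau_{k-1}^*)$, and put $\xi_k^*=2+\tau_k^*$. By induction,
$$\tau_k^*=\operatorname{dist}(\lambda/8,\,h_k\mathbb Z)\in[0,2^{-k-3}].$$
All positive parts in (13) vanish at $\tau^*$.

Put $f_k=\mu_k(1+\tau_k^*)^{-2}-P_{k+1}$. Since $\beta_{k+1}(1+2^{-k-3})\le\beta_k$,
$$1\le5\beta_{k+1}^2-4\le2^kf_k\le5\beta_k^2-4<4.$$
It follows that
$$f_k\ge2f_{k+1}\ \ (k<m),\qquad P_k\ge2f_k>0,\qquad f_m\ge2^{-m}.$$

For an arbitrary $\tau\in(-1,\infty)^m$, put $\epsilon_k=\tau_k-\tau_k^*$, with $\epsilon_0=0$. By convexity, the first two terms of the $k$th summand of (13) exceed their value at $\tau^*$ by at least $-f_k\epsilon_k$. Because $\phi_k$ is 1-Lipschitz, the sum of the two positive parts is at least
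$$\big(\tau_k-\phi_k(\tau_{k-1})\big)_+\ge(\epsilon_k)_+-|\epsilon_{k-1}|.$$
Combining these estimates gives
$$J_\lambda(\xi)-J_\lambda(\xi^*)\ge\sum_{k=1}^mf_k\big(|\epsilon_k|-2|\epsilon_{k-1}|\big)\ge2^{-m}|\tau_m-\tau_m^*|. \tag{14}$$
In particular, Lemma 5.1(i) and (ii) give $\gamma_\infty=\int J_\lambda(\xi^*)\,d\nu$.

**Low degree cannot follow the sawtooth.** Let $D$ be a multiplier of degree at most $l<2^{m-5}$, and take $\xi$ from Lemma 5.1(ii). Then $\tau_m$ is continuous on $[1/2,1]$ and rational of degree at most $4l+1<2^{m-3}$.

On this interval, $\tau_m^*$ has $2^{m-2}$ periods, each of length $2^{1-m}$. Its middle level is $2^{-m-4}$. In each period, the area between its graph and the middle level is $2^{-2m-5}$ on each side of that level.

The function $\tau_m-2^{-m-4}$ is identically zero or has fewer than $2^{m-3}$ zeros. So on at least $2^{m-3}$ periods, $\tau_m$ stays on one side of the middle level. Each such period contributes at least $2^{-2m-5}$ to $\int|\tau_m-\tau_m^*|\,d\lambda$. The density of $\nu$ exceeds $1/2$ there. By (14),
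$$\gamma_l-\gamma_\infty\ge2^{-m}\cdot\tfrac12\cdot2^{m-3}\cdot2^{-2m-5}=2^{-2m-9}.$$

**Constants and rounding.** We have
$$J_\lambda(\xi^*)=\sum_{k=1}^m\Big[\frac{\mu_k\xi_k^*}{\xi_k^*-1}+P_k(\xi_{k-1}^*+4+h_k)\Big]+P_{m+1}\xi_m^*.$$
The $k$th bracket is at most $66\cdot2^{-k}$, and the last term is at most $9\cdot2^{-m}$. The first bracket is at least $24$. Hence $24\le\gamma_\infty\le66$.

In Lemma 5.1(iii), stage $k$ contributes at most $\mu_k+P_k(\xi_{k-1}^*+3+h_k/2)$ to the integrand, and the last pair contributes $P_{m+1}$. Therefore $\gamma_\infty-\gamma_{\rm true}\ge\sum_{k\le m}P_k\ge7$.

The entries of $M$ are bounded by an absolute constant. By Remark 5.2, we can round them to $O(m)$ bits while changing every $\gamma$ by at most $2^{-2m-11}$. The remaining gap has length at least $2^{-2m-10}$ and begins in $[23,67]$. Its interior thus contains $\rho^{-2}$ for a dyadic $\rho$ of $O(m)$ bits. Also $\gamma_{\rm true}\le\gamma_\infty-6.9\le0.9\gamma_\infty$.

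This proves (12). Statements (a) and (b) follow from Theorem 4.3. ∎

**Corollary 6.2.** *As $l\to\infty$,*
$$\sup_\Sigma\Big(\frac{\gamma_l(\Sigma)}{\gamma_\infty(\Sigma)}-1\Big)=\Theta(l^{-2}),$$
*where the supremum is over all cascades of depth two. The lower bound is witnessed by cascades with $O(\log l)$ subsystems.*

*Proof.* For the upper bound, take $p=\lfloor(l+1)/2\rfloor$ in Theorem 4.4. For the lower bound, take the least $m$ with $2^{m-5}>l$. Then $2^m\le64l$, and (12) gives a relative gap of at least $2^{-29}l^{-2}$. ∎

### 6.2 Example 2: counting with certificates

Theorem 6.1 leaves open the possibility of deciding efficiently that a certificate exists without writing it down. The next construction rules this out unless all #P functions are computable in polynomial time.

**Theorem 6.3.** *Let the input be a depth-two cascade $\Sigma$ with rational $M$, together with one rational number. With no restriction on the order, both of the following problems are #P-hard under polynomial-time Turing reductions.*

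*(a) Given $c$, decide whether $\Sigma$ has a certificate of precision at most $c$.*

*(b) Given $\rho>0$ with $\rho^2\gamma_{\rm true}<1$, decide whether $\Sigma^\rho$ has a certificate.*

*Proof.* The rational number $\gamma_{\rm true}$ is computable in polynomial time from a Lyapunov equation. By (6) and Theorem 4.3, bisection with either oracle computes $\gamma_\infty$ to within $2^{-b}$, in time polynomial in $b$ and the input length. In (b), values with $\rho^2\gamma_{\rm true}\ge1$ need no query, since they satisfy $\rho^2\gamma_\infty\ge1$. By Remark 5.2, the same computation is possible for any cascade of Lemma 5.1 with rational program data.

**Integrating a circuit.** Consider a circuit
$$x_0^*=\lambda,\qquad x_k^*=\min\{\ell_k^+,\ell_k^-\}(x_0^*,\dots,x_{k-1}^*)\quad(1\le k\le m),$$
where the $\ell_k^\pm$ are rational affine functions. We show how to compute $\int x_m^*\,d\nu$.

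Let the integer $B\ge1$ bound the absolute values of all coefficients. Then $|x_k^*|\le R:=2(B+1)^m$ on $[0,1]$. Put $f_k=(2B+1)^{-k}$ and, with $x_0=\lambda$,
$$G_\lambda(x)=\sum_{k=1}^mf_k\big[-x_k+2(x_k-\ell_k^+(x))_++2(x_k-\ell_k^-(x))_+\big].$$
With $\epsilon_k=x_k-x_k^*$, the argument for (14) gives
$$G_\lambda(x)-G_\lambda(x^*)\ge\sum_kf_k\Big(|\epsilon_k|-2B\sum_{j<k}|\epsilon_j|\Big)\ge0,$$
because $2B\sum_{k>j}f_k\le f_j$. Hence $\min G_\lambda=-\sum_kf_kx_k^*$.

Write $G_\lambda$ as a sum of $p=2m$ maxima of two affine forms. Substitute $x_k=(\xi_k-2)/\delta$ and multiply by $\delta$, where $0<\delta\le1/(2R)$. Add $\Lambda(1+\lambda+\sum_k\xi_k)$ to every form. An integer $\Lambda$ of polynomial length, independent of $\delta$, makes all coefficients positive. With $\mu_k=\mu:=p\Lambda$, the resulting program is
$$J_\lambda(\xi)=\delta G_\lambda(x)+\mu(1+\lambda+4m)+\mu\delta^2\sum_k\frac{x_k^2}{1+\delta x_k}.$$
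Its cascade has polynomial size, since we may take $r<8m$. Lemma 5.1 gives
$$0\le\gamma_\infty-\mu\Big(\frac74+4m\Big)+\delta\sum_kf_k\int x_k^*\,d\nu\le2\mu m\delta^2R^2.$$
Taking $\delta$ exponentially small computes $\sum_kf_k\int x_k^*\,d\nu$ to any polynomial number of bits. Repeating this without the last gate, with the same $B$, and subtracting gives $\int x_m^*\,d\nu$.

**Counting satisfying assignments.** Take a formula in conjunctive normal form with $N\ge1$ variables and $Z$ satisfying assignments. Let $\eta=4^{-N-2}$ and $[a]=\min\{1,\max\{0,a\}\}$. Define
$$u_0=\frac{\lambda-1/2}\eta,\qquad b_k=\Big[\frac12+\frac{u_{k-1}-1/2}\eta\Big],\qquad u_k=2u_{k-1}-b_k\quad(1\le k\le N).$$
Represent the literals by $b_k$ and $1-b_k$. Let $\chi$ be the minimum of $[u_0/\eta]$, $[(1-u_0)/\eta]$, and the sums of the literals in the individual clauses. Since $\max\{a,b\}=-\min\{-a,-b\}$, this is the output of a polynomial-size circuit of the preceding kind.

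We have $0\le\chi\le1$, and $\chi=0$ unless $0<u_0<1$. If such a $u_0$ is at distance at least $\eta$ from $2^{-N}\mathbb Z$, then $b_1,\dots,b_N$ are its first binary digits, and $\chi$ is the truth value of that assignment. The exceptional values of $u_0$ have measure at most $2^{N+1}\eta$. On $[1/2,1/2+\eta]$, the density of $\nu$ lies between $2/\pi$ and $(2/\pi)(1+4\eta)$. Therefore
$$\Big|\frac{\pi2^N}{2\eta}\int\chi\,d\nu-Z\Big|\le2^N(2^{N+1}+4)\eta\le\frac14.$$
Thus $O(N)$ bits of the integral determine $Z$, whose computation is #P-complete [19]. ∎

By Remark 3.2 and Theorem 4.3, Theorems 6.1(b) and 6.3(b) apply directly to the hypotheses of [1, Theorem 4.2] in the second moment, with stable filters and Lipschitz abstractions.
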